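\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bu}{\bm{u}}
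\newcommand{\bX}{\bm{X}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\blambda}{\bm{\lambda}}
\newcommand{\Retr}{\operatorname{Retr}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Short Complexity Proof for\\ General Constrained Matrix Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Garner, Lerman, and Zhang that their staged block coordinate method reaches an $(\epsilon,\epsilon)$-approximate first-order KKT point in $\cO(1/\epsilon^2)$ iterations.
The original proof treats the three phases of the method separately, and in two of them it follows the objective along a geodesic from the trial point to its projection.
We observe that the projection moves the trial point by only the square of the stepsize, up to a constant, so an ordinary Lipschitz bound in the ambient space controls its cost.
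A single descent lemma then covers all three phases.
The argument needs neither the global Lipschitz conditions nor the linear independence constraint qualification assumed originally, and it permits inexact projections.
\end{abstract}

\section{Introduction}
Many matrix optimization problems restrict both the entries and the spectrum of the variable; semidefinite programs and rank-constrained matrix completion are two familiar examples.
Garner, Lerman, and Zhang \cite{GLZ} studied such problems in the general form
\begin{equation}\label{eq:matrix}
\min\; F(\bX) \quad \text{s.t.} \quad \bm{G}(\bX)=\bm{0},\quad \bg(\bm{\sigma}(\bX))\le \bm{0},
\end{equation}
where $\bm{\sigma}(\bX)$ lists the eigenvalues or singular values of $\bX$ in order.
Factoring $\bX$ turns \eqref{eq:matrix} into a problem with one block of variables on a manifold and another in $\R^n$.
Their algorithm moves one or both blocks along a descent direction and projects the resulting trial point onto the constraints.
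Their main result, \cite[Theorem 16]{GLZ}, says that it finds an $(\epsilon,\epsilon)$-approximate first-order KKT point within $\cO(1/\epsilon^2)$ iterations.

The proof in \cite[Section 7]{GLZ}, the only one we know of, has a descent lemma for each of the three phases and two supporting lemmas.
Much of its effort goes into comparing the objective at the trial point with the objective at its projection.
In the phases involving the manifold, the two points are joined by a geodesic, which requires keeping the step within the injectivity radius and converting between ambient and Riemannian distances.
The objective is then expanded to second order along this geodesic, which requires a gradient Lipschitz condition for the exponential map and its extension to the product manifold.

This construction can be omitted.
For a stepsize $t$, the two points are $\cO(t^2)$ apart in the ambient norm.
The objective is Lipschitz in that norm on compact sets, so its two values differ by $\cO(t^2)$, which is all a line search needs.
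Since this reasoning does not depend on which block has moved, the three phases become one case.
We obtain the full theorem, under weaker hypotheses, without using any result of \cite{GLZ}.

The ingredients have a long history.
Tangent steps followed by a correction go back to Rosen \cite{Rosen}, and nearly active constraints to Zoutendijk \cite{Zoutendijk}.
Schneider and Uschmajew \cite{SU} analyzed projected line searches on closed sets, and Olikier, Gallivan, and Absil \cite[Assumption 2.1]{OGA} did so under a quadratic bound on the distance from a tangent step to the set.
Bounding the cost of a projection by a Lipschitz constant is the idea behind Clarke's exact penalization \cite[Proposition 2.4.3]{Clarke}; Li and Milz \cite[Lemma 2.5]{LM} recently used it for the feasibility step of a different, Euclidean method.
Uniform Taylor bounds along a retraction, and the final count of iterations, are as in Boumal, Absil, and Cartis \cite{BAC}.
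The use of an error bound to control the length of the projection is retained from \cite{GLZ}.
Our contribution is the shorter route from these ideas to the theorem.

\begin{remark}
A separate result, \cite[Theorem 4]{GLZ}, matches the local minima of \eqref{eq:matrix} and its factored form at symmetric matrices with distinct eigenvalues. The complexity theorem does not depend on it. It also has a short proof, given in Appendix~\ref{sec:appendix}.
\end{remark}

\section{The Block Manifold Model}
Let $\cM$ be a smooth embedded submanifold of a Euclidean space $\cE$, equipped with a Riemannian metric. The factored forms of \eqref{eq:matrix} are instances of
\begin{align}\label{eq:model}
\min&\; f(\bx,\by)\\
\text{s.t.}&\; \bc(\bx,\by)=\bm{0},\nonumber\\
&\; \bg(\by)\le \bm{0},\nonumber\\
&\; \bx\in\cM,\; \by\in\R^n,\nonumber
\end{align}
with $\bc=(c_1,\dots,c_p)$ and $\bg=(g_1,\dots,g_s)$.
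We view $f$, $\bc$, and $\bg$ as functions of $\bz=(\bx,\by)\in\cM':=\cM\times\R^n$, write $\cC$ for the feasible region, and measure infeasibility by
\[
v(\bz):=\|\bc(\bz)\|+\max\{0,g_1(\bz),\dots,g_s(\bz)\}.
\]
As in \cite{GLZ}, tangent vectors are measured in the product metric $\|\cdot\|_{\bz}$, while distances and projections refer to the ambient norm $\|(\bx,\by)\|:=\|\bx\|+\|\by\|$.

Fix a smooth retraction $\Retr_{\cM}:T\cM\to\cM$. For $\bd=(\bd_x,\bd_y)\in T_{\bz}\cM'$, set
\[
R(\bz,\bd):=(\Retr_{\cM}(\bx,\bd_x),\,\by+\bd_y).
\]
Thus $R$ is smooth, and the curve $t\mapsto R(\bz,t\bd)$ leaves $\bz$ with velocity $\bd$.
The $\by$-update, the $\bx$-update, and the joint update at $\bz$ take place, respectively, in the slices
\[
\cM_1(\bz):=\{\bx\}\times\R^n,\qquad \cM_2(\bz):=\cM\times\{\by\},\qquad \cM_3(\bz):=\cM'.
\]
If $\bd$ is tangent to $\cM_i(\bz)$, then $R(\bz,\bd)\in\cM_i(\bz)$. We put $\cC_i(\bz):=\cC\cap\cM_i(\bz)$.

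\section{Approximate Stationary and KKT Points}
The slices let us write the three optimality measures of \cite{GLZ} with one formula.

\begin{definition}\label{def:measure}
For $\bz\in\cC$, $\delta>0$, and $i\in\{1,2,3\}$, let $\cF_i^\delta(\bz)$ be the set of $\bd\in T_{\bz}\cM_i(\bz)$ such that
\[
\|\bd\|_{\bz}\le 1,\qquad D\bc(\bz)[\bd]=\bm{0},\qquad Dg_j(\bz)[\bd]\le 0\ \text{ whenever } g_j(\bz)\ge-\delta,
\]
and let
\[
m_i^\delta(\bz):=\max\{-Df(\bz)[\bd] \;|\; \bd\in\cF_i^\delta(\bz)\}.
\]
The point $\bz$ is a $(\delta,\epsilon)$-approximate first-order KKT point if $m_3^\delta(\bz)\le\epsilon$.
\end{definition}

The set $\cF_i^\delta(\bz)$ is compact and contains $\bm{0}$, so the maximum is attained and nonnegative.
For $i=2$ the conditions on $\bg$ hold automatically, since $\bg$ does not depend on $\bx$.
Hence $m_1^\delta$, $m_2^\delta$, and $m_3^\delta$ are exactly the measures $m_y^\delta$, $m_x$, and $m_{KKT}^\delta$ of \cite[Section 5]{GLZ}, and the notion of an approximate KKT point is the same.

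\begin{remark}
Multipliers can be recovered from $m_3^\delta$ without a constraint qualification, by the standard projection onto a cone.
Let $\cN$ be the convex cone generated by the vectors $\pm\grad c_l(\bz)$ and the vectors $\grad g_j(\bz)$ with $g_j(\bz)\ge-\delta$. It is finitely generated, hence closed.
Write $-\grad f(\bz)=\bu+\be$, where $\bu$ is the projection of $-\grad f(\bz)$ onto $\cN$ in the norm $\|\cdot\|_{\bz}$.
Then $\be$ is orthogonal to $\bu$ and has a nonpositive inner product with every element of $\cN$.
If $\be\ne\bm{0}$, it follows that $\bd=\be/\|\be\|_{\bz}$ lies in $\cF_3^\delta(\bz)$ and $-Df(\bz)[\bd]=\|\be\|_{\bz}$.
In either case, $\|\grad f(\bz)+\bu\|_{\bz}\le m_3^\delta(\bz)$.
\end{remark}

\section{Algorithm}
Algorithm~\ref{alg} is Algorithm 1 of \cite{GLZ} in this notation.
The complexity theorem there is proved with all tolerances equal to $\epsilon$, which is the case $\delta=\epsilon$ below; Remark~\ref{rem:variants} covers parameters that vary with the phase.
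Ties among directions or nearest points may be broken arbitrarily.

\begin{algorithm}[ht]
\caption{Staged block coordinate descent \cite{GLZ}}\label{alg}
{\bf Input:} $\bz^0\in\cC$; tolerances $\delta,\epsilon>0$; $\alpha,\gamma\in(0,1)$; initial stepsize $t_b>0$.

{\bf For} $k=0,1,\dots$
\begin{enumerate}
\item If $m_i^\delta(\bz^k)\le\epsilon$ for $i=1,2,3$, return $\bz^k$. Otherwise, take the least $i$ with $m:=m_i^\delta(\bz^k)>\epsilon$.
\item Choose $\bd\in\cF_i^\delta(\bz^k)$ with $Df(\bz^k)[\bd]=-m$.
\item For $t=t_b,\gamma t_b,\gamma^2t_b,\dots$, compute a point $\bz^+$ of $\cC_i(\bz^k)$ nearest to $R(\bz^k,t\bd)$, until $f(\bz^+)\le f(\bz^k)-\alpha t m$.
\item Set $\bz^{k+1}=\bz^+$.
\end{enumerate}
\end{algorithm}

\section{Convergence Analysis}
Let $\cL:=\{\bz\in\cC \;|\; f(\bz)\le f(\bz^0)\}$ be the initial level set.
We use three assumptions, lettered to distinguish them from Assumptions 1--6 of \cite{GLZ}.

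\begin{assumption}\label{a:smooth}
The functions $f$, $\bc$, and $\bg$ are of class $C^2$.
\end{assumption}

\begin{assumption}\label{a:error}
There are $r,\tau>0$ such that, for all $\bz\in\cL$, $i\in\{1,2,3\}$, and $\bw\in\cM_i(\bz)$ with $\|\bw-\bz\|\le r$,
\begin{equation}\label{eq:error}
\dist(\bw,\cC_i(\bz))\le\tau\, v(\bw).
\end{equation}
\end{assumption}

\begin{assumption}\label{a:closed}
The set $\cL$ is bounded, and $\cM$ is closed in $\cE$.
\end{assumption}

For $\bz\in\cC$, each $\cC_i(\bz)$ is then closed and contains $\bz$, so the nearest points in Algorithm~\ref{alg} exist.
We first check that nothing has been added to the original hypotheses.

\begin{proposition}\label{prop:weaker}
If $\cL$ is bounded and Assumptions 1--6 of \cite{GLZ} hold, then Assumptions~\ref{a:smooth}--\ref{a:closed} hold.
\end{proposition}
\begin{proof}
Assumption 1 requires $f\in C^2$ and $\bc,\bg\in C^3$, which gives~\ref{a:smooth}.
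Assumption 4 provides $r_i,\tau_i>0$ such that, for all $\bz\in\cC$, \eqref{eq:error} holds with constant $\tau_i$ at every $\bw\in\cM_i(\bz)$ within distance $r_i$ of $\cC_i(\bz)$.
As $\bz\in\cC_i(\bz)$, this gives~\ref{a:error} with $r=\min_i r_i$ and $\tau=\max_i\tau_i$.

It remains to see that $\cM$ is closed, which is immediate if $\cM$ is compact.
In general, Assumption 5 lets us choose $\kappa>0$ below the injectivity radius of $\cM$.
Every closed Riemannian ball of radius $\kappa$ is then the exponential image of a closed tangent ball \cite[Corollary 6.13]{Lee}, and so is compact.
Assumption 6 bounds the Riemannian distance by $\Gamma\|\bx-\bx'\|$ whenever $\|\bx-\bx'\|\le\rho$, for fixed $\Gamma,\rho>0$.
A sequence in $\cM$ that converges in $\cE$ therefore has a tail in one such ball, and its limit lies in $\cM$.
\end{proof}

From here on, Assumptions~\ref{a:smooth}--\ref{a:closed} are in force.

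\subsection{All Three Updating Phases}
Compactness supplies the only further constant we need.

\begin{lemma}\label{lem:bounds}
There is a constant $B\ge r$ with the following properties.
\begin{enumerate}
\item[(i)] The function $f$ is $B$-Lipschitz, in the ambient norm, on the set $\cU:=\{\bw\in\cM' \;|\; \dist(\bw,\cL)\le 2r\}$.
\item[(ii)] If $\bz\in\cL$, $\|\bd\|_{\bz}\le1$, $t\in[0,1]$, and $\bw=R(\bz,t\bd)$, then $\|\bw-\bz\|\le Bt$, and each $h\in\{f,\bc,g_1,\dots,g_s\}$ satisfies
\begin{equation}\label{eq:taylor}
\|Dh(\bz)[\bd]\|\le B,\qquad \|h(\bw)-h(\bz)-tDh(\bz)[\bd]\|\le Bt^2.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The sets $\cL$ and $\cU$ are closed and bounded, hence compact.
Near each point of the embedded manifold $\cM'$, the function $f$ extends to a $C^1$ function on an ambient open set, so it is locally Lipschitz.
A locally Lipschitz function on a compact metric space is Lipschitz, which gives (i).

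The triples $(\bz,\bd,t)$ in (ii) also form a compact set.
The first two $t$-derivatives of $R(\bz,t\bd)$ and of $h(R(\bz,t\bd))$ are continuous on this set, hence bounded.
At $t=0$ the derivative of $h(R(\bz,t\bd))$ is $Dh(\bz)[\bd]$, so (ii) follows from Taylor's theorem in $t$.
\end{proof}

The next lemma takes the place of the three phase-by-phase estimates in \cite{GLZ}. Set $K:=B+2\tau B^2$.

\begin{lemma}\label{lem:descent}
Let $\bz\in\cL$, $i\in\{1,2,3\}$, $\bd\in\cF_i^\delta(\bz)$, and $0<t\le\min\{r,\delta\}/B$. If $\bz^+$ is a point of $\cC_i(\bz)$ nearest to $\bw:=R(\bz,t\bd)$, then
\[
f(\bz^+)\le f(\bz)+tDf(\bz)[\bd]+Kt^2.
\]
\end{lemma}
\begin{proof}
We have $t\le1$, so Lemma~\ref{lem:bounds} applies. The step $t\bd$ satisfies all the linearized constraints:
\[
\bc(\bz)+tD\bc(\bz)[\bd]=\bm{0},\qquad g_j(\bz)+tDg_j(\bz)[\bd]\le0\quad\text{for all } j.
\]
Indeed, if $g_j(\bz)\ge-\delta$ then both summands are nonpositive, and otherwise their sum is at most $-\delta+tB\le0$.
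Hence $v(\bw)\le 2Bt^2$ by \eqref{eq:taylor}.

Since $\bz\in\cC_i(\bz)$, we have $\|\bz^+-\bw\|\le\|\bz-\bw\|\le Bt\le r$.
Thus $\bw$ and $\bz^+$ lie in $\cU$, and \eqref{eq:error} gives $\|\bz^+-\bw\|\le 2\tau Bt^2$.
By Lemma~\ref{lem:bounds}(i) and \eqref{eq:taylor},
\[
f(\bz^+)\le f(\bw)+B\|\bz^+-\bw\|\le f(\bz)+tDf(\bz)[\bd]+Bt^2+2\tau B^2t^2. \qedhere
\]
\end{proof}

\subsection{Overall Complexity}
Let $f^*$ be any lower bound for $f$ on the compact set $\cL$.
By Proposition~\ref{prop:weaker}, the following result contains \cite[Theorem 16]{GLZ}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:smooth}--\ref{a:closed}, every line search in Algorithm~\ref{alg} terminates, and the algorithm returns a $(\delta,\epsilon)$-approximate first-order KKT point of \eqref{eq:model} after at most
\[
\frac{f(\bz^0)-f^*}{\alpha\,\epsilon\,\min\{t_b,\gamma\bar t\}}
\quad\text{updates, where}\quad
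\bar t:=\min\left\{\frac{r}{B},\,\frac{\delta}{B},\,\frac{(1-\alpha)\epsilon}{K}\right\}.
\]
In particular, with $\delta=\epsilon$ it finds an $(\epsilon,\epsilon)$-approximate first-order KKT point in $\cO(1/\epsilon^2)$ iterations.
\end{theorem}
\begin{proof}
Suppose $\bz^k\in\cL$ is not returned, so that $m>\epsilon$.
For $t\le\bar t$ we have $Kt\le(1-\alpha)m$, and Lemma~\ref{lem:descent} gives $f(\bz^+)\le f(\bz^k)-\alpha tm$.
The line search therefore terminates. Either it accepts $t=t_b$, or it accepts $t$ after rejecting $t/\gamma$, in which case $t>\gamma\bar t$. Consequently,
\[
f(\bz^{k+1})\le f(\bz^k)-\alpha\,\epsilon\,\min\{t_b,\gamma\bar t\},
\]
and $\bz^{k+1}\in\cL$.
By induction this decrease occurs at every update, and the total decrease is at most $f(\bz^0)-f^*$.
This proves the bound, and the point returned is feasible with $m_3^\delta\le\epsilon$.
Finally, $r$, $B$, and $K$ do not depend on the tolerances, so for $\delta=\epsilon\le1$ the quantity $\min\{t_b,\gamma\bar t\}$ is at least a fixed positive multiple of $\epsilon$.
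\end{proof}

\begin{remark}\label{rem:variants}
The same proof covers two variants.
First, if each phase has its own $\alpha\in(0,1)$ and $\delta,\epsilon>0$, the bound holds with the smallest of the three resulting denominators.
Second, the projections may be inexact. Fix $\beta\ge1$ and allow any $\bz^+\in\cC_i(\bz)$ with $\|\bz^+-\bw\|\le\beta\dist(\bw,\cC_i(\bz))$.
It then suffices to replace $2r$ by $(1+\beta)r$ in the definition of $\cU$, and $\tau$ by $\beta\tau$ in the definition of $K$.
\end{remark}

\section{Conclusion}
The $\cO(1/\epsilon^2)$ bound of Garner, Lerman, and Zhang rests on three facts: the trial point violates the constraints only to second order, the error bound places a feasible point within second-order distance of it, and the objective is Lipschitz.
Their Assumption 2 (global Lipschitz conditions), their Assumption 3 (linear independence), and the third derivatives of the constraints are not needed.
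Their Assumptions 5 and 6 serve only to ensure that the manifold is closed.
The bound counts iterations, here as in \cite{GLZ}, and says nothing about the cost of a projection.
Remark~\ref{rem:variants} shows that a projection accurate to within a constant factor is enough, which may help in designing cheaper implementations.

\appendix
\section{Local Minima of the Reformulation}\label{sec:appendix}
Let $\cX$ be any set of real symmetric $n\times n$ matrices and let $F:\cX\to\R$.
For $\bQ$ orthogonal and $\blambda\in\R^n$ with nonincreasing entries, put $\pi(\bQ,\blambda):=\bQ\Diag(\blambda)\bQ^\top$.
The factored problem of \cite[Section 3]{GLZ} minimizes $F\circ\pi$ over $\pi^{-1}(\cX)$, with $\cX$ the feasible region of \eqref{eq:matrix}.
The next result is \cite[Theorem 4]{GLZ}, proved there with three lemmas and an eigenvector perturbation bound.
Compactness suffices. The argument is an instance of the principle that open parametrizations preserve local minima; see Levin, Kileel, and Boumal \cite{LKB}.

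\begin{theorem}
Suppose $\bX^*=\pi(\bQ^*,\blambda^*)\in\cX$ has distinct eigenvalues.
Then $\bX^*$ is a local minimum of $F$ on $\cX$ if and only if $(\bQ^*,\blambda^*)$ is a local minimum of $F\circ\pi$ on $\pi^{-1}(\cX)$.
In particular, if one spectral decomposition of $\bX^*$ is a local minimum, so is every other.
\end{theorem}
\begin{proof}
The ``only if'' direction follows from the continuity of $\pi$.
Conversely, suppose $\bX^k\to\bX^*$ in $\cX$ with $F(\bX^k)<F(\bX^*)$, and write $\bX^k=\pi(\bQ^k,\blambda^k)$.
Since $\bQ^k$ is orthogonal and $\|\blambda^k\|=\|\bX^k\|_F$, a subsequence of these pairs converges to a spectral decomposition $(\bar{\bQ},\blambda^*)$ of $\bX^*$.
The eigenvalues are distinct, so $\bQ^*=\bar{\bQ}\bm{E}$ for a diagonal matrix $\bm{E}$ with entries $\pm1$.
Along the subsequence, $(\bQ^k\bm{E},\blambda^k)\to(\bQ^*,\blambda^*)$ and $\pi(\bQ^k\bm{E},\blambda^k)=\bX^k$.
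Hence $(\bQ^*,\blambda^*)$ is not a local minimum.
\end{proof}

\end{document}
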